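# On Principal Hessian Directions Without Normality: Ghost Directions and Sharp Thresholds for Random Index Spaces

Claude

*Autonomous unpublished manuscript*

Li (1992) gave three estimates of principal Hessian directions (pHd's), based on the response, on linear residuals, and on a quadratic fit. All three are Fisher consistent for normal regressors. Their use with other regressors has been defended on the ground that most low-dimensional projections have nearly linear conditional means. This article determines how far that defense reaches. We study the population matrices as the dimension grows, with a fixed number of index directions drawn at random and a fixed link of at most quadratic growth. The standardized regressors have nearly constant length, and their projections have bounded moments of some order above 4. The residual-based matrix is then asymptotically an orthogonal sum of the normal-theory matrix and of spurious copies of it, scaled by constants that depend only on the design. We obtain a lower bound on the error of the first two methods. If the normal-theory matrix is nonzero, their error vanishes exactly when quadratic forms of the regressors concentrate. If it has full rank on the index space, we find the sharp threshold at which the residual-based method loses a true direction, and the sharp worst-case threshold for the response-based method. A well-conditioned quadratic fit has no spurious copies. Under a further small-ball condition, we characterize the designs whose conditional covariance, given a random projection, is asymptotically that of a normal design.

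KEY WORDS: Conditional covariance; Dimension reduction; Normal mixtures; Quadratic forms; Random projections.

## 1. INTRODUCTION

Consider the dimension reduction model

$$y=g(B'x,\varepsilon),\qquad B=(\beta_1,\dots,\beta_K),\tag{1.1}$$

where $x\in R^p$ has mean 0 and identity covariance, and $\varepsilon$ is independent of $x$. The columns of $B$ span the effective dimension reduction (edr) space $\mathcal B$. Li (1992) proposed to find $\mathcal B$ from the leading eigenvectors of one of three matrices:

$$\Sigma_{yxx}=E(y-Ey)xx',\qquad \Sigma_{rxx}=E\,rxx',\qquad H_q .$$

Here $r$ is the residual from the least squares linear fit, and $H_q$ is the Hessian of the least squares quadratic fit. For normal $x$, Stein's lemma shows that each equals the average Hessian of the regression function.

For other designs, Li showed that $\mathcal B$ is an invariant subspace of $\Sigma_{yxx}$ whenever $E(x\mid B'x)$ is linear (his Theorem 6.1). He argued that this linearity holds approximately for most directions (his Remark 6.2; see Hall and Li 1993). Invariance does not say which eigenvectors to use. On that point he reported two empirical findings: the eigenvalues are usually a good guide, and on a cube a randomly chosen direction is recovered as well as under normality (his Example 8.2).

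We examine these findings for random $B$ and large $p$, under the moment and length conditions of Section 2. The main result is

$$\Sigma_{rxx}\approx BHB'+\kappa_1O_1HO_1'+\kappa_2O_2HO_2'+\cdots .\tag{1.2}$$

The first term is the normal-theory answer. The $O_j$ are orthonormal frames, orthogonal to each other and asymptotically to $\mathcal B$. We call their directions *ghost directions*. The weights $\kappa_j$ are the principal component variances of the random matrix $xx'$, divided by $p$.

Section 3 states (1.2), its counterparts for the other two matrices, and the resulting lower bound. Section 4 gives the thresholds for recovering $\mathcal B$. Section 5 treats the conditional covariance of $x$. Section 6 constructs examples that show sharpness, and Section 7 concludes. The shorter proofs are in Appendix A, and the main expansions are proved in Appendix B.

*Remark 1.1.* Diaconis and Freedman (1984) showed that most projections are nearly normal, and Hall and Li (1993) that most have nearly linear conditional means. The closest earlier works are Leeb (2013) and Steinberger and Leeb (2018). They proved that the conditional covariance is also nearly constant, under sufficient conditions. These include density bounds and the requirement that certain mixed moments of the Gram matrix of independent copies of $x$ behave as in the normal case. We impose no such moment matching. We find the limit also when it is not constant, and so obtain a necessary and sufficient condition. Our small-ball condition differs from their density condition. Unlike Steinberger and Leeb, we give no rates and keep $K$ fixed. Cook (1998) stressed the role of constant conditional covariance for pHd, and the harm that a linear trend can do to the response-based version.

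*Remark 1.2.* Several tools are borrowed. Averaging over $B$ with two independent copies of $x$ goes back to the first two articles in Remark 1.1. Eigenmatrices of fourth-order cumulants are familiar from Cardoso and Souloumiac (1993). Bounding a matrix-valued Gaussian polynomial through flattenings of its coefficient array is due to Haagerup and Pisier (1993). The step particular to our problem is to subtract the leading principal components from the moment array in all three pairings of its indices. This makes every relevant flattening small.

## 2. RANDOM DIRECTIONS AND THE QUADRATIC SPECTRUM

### 2.1 Assumptions

For each $p$ we have a design $x$ with $Ex=0$ and $Exx'=I$. Write $R=|x|/\sqrt p$. The following two conditions are assumed throughout.

**(C1)** There are constants $s>4$ and $L$ such that $E|v'x|^s\le L$ for all $p$ and all unit vectors $v$.

**(C2)** $R\to1$ in probability as $p\to\infty$.

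The number $K$ is fixed. The vectors $\beta_1,\dots,\beta_K$ are independent $N(0,I/p)$, drawn independently of $(x,\varepsilon)$. Thus $\mathcal B$ is a uniformly distributed subspace, and $B'B\to I$ in probability. We assume $Ey^2<\infty$. The link $f(u)=Eg(u,\varepsilon)$ is a fixed measurable function with $|f(u)|\le C(1+|u|^2)$.

The symbol $E$ denotes expectation with $B$ held fixed, and $E_B$ denotes expectation over $B$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A matrix is $o_P(1)$ if its operator norm tends to 0 in probability. Constants $C$ do not depend on $p$.

With $Z\sim N(0,I_K)$, put

$$b=Ef(Z)Z,\qquad H=Ef(Z)(ZZ'-I).$$

Order the eigenvalues of $H$ so that $|\lambda_1|\ge\cdots\ge|\lambda_K|$. If $f$ has bounded continuous second derivatives, Stein's lemma gives $H=E\nabla^2f(Z)$. Lemma B.1, applied to the entries of $\nabla^2f$, then shows that the true average Hessian is $BHB'+o_P(1)$. So $BHB'$ is the target for every design considered here.

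### 2.2 The Quadratic Spectrum

Take the principal component decomposition of $xx'$ in the trace inner product:

$$xx'-I=\sum_{j\ge1}\xi_jD_j,\qquad \operatorname{tr}D_jD_k=p\kappa_j\delta_{jk},\qquad \kappa_1\ge\kappa_2\ge\cdots .\tag{2.1}$$

The scores $\xi_j$ are uncorrelated, with mean 0 and variance 1, and $D_j=E\xi_jxx'$. Beyond the last nonzero component, set $\xi_j$, $D_j$, and $\kappa_j$ to 0. Also put

$$D_0=I,\qquad \kappa_0=1,\qquad t_j=E\xi_jx\quad(j\ge1).$$

In particular, $p\kappa_1$ is the largest value of $\operatorname{var}(x'Ax)$ over symmetric $A$ with $\|A\|_F=1$.

**Lemma 2.1.** Assume (C1) and (C2).

(a) Suppose that $\operatorname{var}(x'Ax)\ge c\|A\|_F^2$ for all symmetric $A$, where $0\le c\le2$. Then $\limsup\kappa_1\le1-c/2$. In particular, $\limsup\kappa_1\le1$ always.

(b) We have $\kappa_1\to0$ if and only if

$$p^{-1}(x'Ax-\operatorname{tr}A)\to0\quad\text{in probability}\tag{2.2}$$

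for every sequence of symmetric matrices $A$ with bounded operator norm.

Condition (C2) is (2.2) for the single choice $A=I$. The full condition is known from work on the Marchenko–Pastur law (Bai and Zhou 2008; Yaskov 2016). The quantity $1-\kappa_1$ is analogous to the spectral gap of a frame in Kwok, Lau, and Ramachandran (2021).

## 3. THE THREE pHd MATRICES

Let $J=\lfloor p^{1/3}\rfloor$, and define

$$\Gamma(b,H)=\sum_{j=1}^J\left(D_jBHB'D_j+D_jBb\,t_j'+t_jb'B'D_j\right).\tag{3.1}$$

**Theorem 3.1.** Under (C1) and (C2), the least squares slope is $Bb+o_P(1)$, and

$$\Sigma_{yxx}=BHB'+\Gamma(b,H)+o_P(1),\qquad \Sigma_{rxx}=BHB'+\Gamma(0,H)+o_P(1).$$

Moreover, for large $p$ there are $p\times K$ matrices $O_0,\dots,O_J$, whose columns together are orthonormal, such that $O_0=B+o_P(1)$ and

$$\Sigma_{rxx}=\sum_{j=0}^J\kappa_jO_jHO_j'+o_P(1).\tag{3.2}$$

Up to a uniformly small error, then, the eigenvalues of $\Sigma_{rxx}$ are the products $\kappa_j\lambda_l$ together with zeros. The link enters only through $H$.

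**Corollary 3.1.** Under (C1) and (C2),

$$\|\Sigma_{rxx}-BHB'\|=\kappa_1\|H\|+o_P(1),\qquad \|\Sigma_{yxx}-BHB'\|\ge\kappa_1\|H\|-o_P(1).$$

If $H\ne0$, each of these errors tends to 0 in probability if and only if (2.2) holds.

The lower bound applies to every design satisfying the two conditions. In this setting, (2.2) is exactly how far normality can be weakened in the matrix identities behind Li's Theorems 3.1 and 3.2.

The quadratic fit behaves differently, provided that it is well conditioned.

**(C3)** There is a constant $c>0$ such that $\operatorname{var}(v'x+x'Ax)\ge c(|v|^2+\|A\|_F^2)$ for all $p$, all $v$, and all symmetric $A$.

**Theorem 3.2.** Under (C1)–(C3), $\|H_q-BHB'\|_F\to0$ in probability.

*Remark 3.1.* The results apply to any fixed bounded transformation of $y$, including the indicator of a slice. A transformation changes $b$ and $H$, but not the $\kappa_j$. It therefore cannot reduce the size of the ghosts relative to the signal in (3.2).

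*Remark 3.2.* Suppose that $H$ is nonsingular and $\liminf\kappa_1>0$. By (3.2), $\Sigma_{rxx}$ has at least $2K$ eigenvalues bounded away from 0, with probability tending to 1. A consistent estimate of its rank will overstate the number of components.

## 4. THRESHOLDS FOR FINDING THE EDR SPACE

Order the eigenvectors of each matrix by the absolute values of their eigenvalues, breaking ties arbitrarily. Let $\theta_y$, $\theta_r$, and $\theta_q$ be the largest principal angle between $\mathcal B$ and the span of the first $K$ eigenvectors. An angle of $\pi/2$ means that some edr direction is orthogonal to all $K$ of them. Define

$$N_\kappa(b,H)=\begin{pmatrix}\kappa H&\sqrt\kappa\,b\\ \sqrt\kappa\,b'&0\end{pmatrix}.$$

**Theorem 4.1.** Assume (C1) and (C2), and let $H$ be nonsingular. The following limits hold in probability.

(a) If $\limsup\kappa_1<|\lambda_K/\lambda_1|$, then $\theta_r\to0$. If $\liminf\kappa_1>|\lambda_K/\lambda_1|$, then $\theta_r\to\pi/2$.

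(b) Let $0<\kappa<1$. If $\|N_\kappa(b,H)\|<|\lambda_K|$, then $\theta_y\to0$ for every sequence of designs with $\limsup\kappa_1\le\kappa$. If $\|N_\kappa(b,H)\|>|\lambda_K|$, there is a sequence of two-component normal mixtures, satisfying (C1)–(C3), with $\kappa_1\to\kappa$ and $\theta_y\to\pi/2$.

(c) If (C3) holds, then $\theta_q\to0$.

For $K=1$ the threshold in (a) is 1. By Lemma 2.1(a), the first residual-based pHd is then asymptotically correct whenever (C3) holds, even if there are ghosts. This proves a version of Li's observation that the eigenvalues are a good guide.

That observation fails for the response-based method. When $K=1$, the threshold in (b) is

$$\kappa=\frac{\lambda_1^2}{\lambda_1^2+b^2},$$

which a strong linear trend makes arbitrarily small. It also fails for the residual-based method when $K\ge2$, because the ghost of a strong direction can outrank a weaker true direction.

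## 5. CONDITIONAL MOMENTS OF X

Conditioning on the exact value of $B'x$ calls for a small-ball condition. Let $\tilde x$ be an independent copy of $x$, and let $\rho=x'\tilde x/(|x||\tilde x|)$.

**(C4)** For every $m>0$, both $ER^{-m}$ and $E(1-|\rho|)^{-m}$ have finite upper limits as $p\to\infty$.

**Theorem 5.1.** Assume (C1), (C2), and (C4), and put $u=B'x$. Then, in probability over $B$ and $x$,

$$E(x\mid u)=Bu+o_P(1),\qquad \operatorname{cov}(x\mid u)=I-BB'+\Gamma(u,uu'-I)+o_P(1).$$

Consequently, $\operatorname{cov}(x\mid u)=I-BB'+o_P(1)$ if and only if (2.2) holds.

The statement about the mean is a version of the theorem of Hall and Li (1993). We include it to show that ghosts can occur while the linearity condition holds asymptotically.

## 6. EXAMPLES

*Example 6.1.* Suppose that $x$ has independent coordinates and satisfies (C1). Then $\operatorname{var}(x'Ax)\le C\|A\|_F^2$, so (C2) holds and $\kappa_1=O(1/p)$. There are no ghosts, in agreement with Li's experiment on the cube.

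The next two examples are equally weighted mixtures of a fixed number of laws $N(m_h,\Sigma_h)$. They are standardized, with $|m_h|$ and $\|\Sigma_h\|$ bounded and $\operatorname{tr}\Sigma_h/p\to1$. Such mixtures satisfy (C1) and (C2). Given the label $h$,

$$\operatorname{var}(v'x+x'Ax\mid h)=|\Sigma_h^{1/2}(v+2Am_h)|^2+2\|\Sigma_h^{1/2}A\Sigma_h^{1/2}\|_F^2 .\tag{6.1}$$

For $v=0$ this is $O(\|A\|_F^2)$. By Weyl's inequality, the $p\kappa_j$ differ by $O(1)$ from the principal component variances of $E(xx'\mid h)$.

Suppose also that $\Sigma_h\succeq cI$ for some $c>0$. Averaging (6.1) and using $Em_h=0$ gives (C3). The squared distance from $x$ to any line through 0 is stochastically at least $c\chi^2_{p-1}$. Since $1-|\rho|\ge(1-\rho^2)/2$ and all positive moments of $R$ are bounded, (C4) follows.

*Example 6.2.* Every finite list of ghost weights in $[0,1]$ occurs. Let $1=a_0\ge a_1\ge\cdots\ge a_k\ge a_{k+1}=0$. For $0\le j\le k$, let $\Pi_j$ be the projection on $R^{k+1}$ that keeps the first $j$ coordinates and averages the rest. The matrix

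$$W=\sum_{j=0}^k(a_j-a_{j+1})\Pi_j$$

is symmetric and doubly stochastic. Because the projections are nested, its eigenvalues are $a_0,\dots,a_k$.

For $p$ divisible by $k+1$, split the coordinates into $k+1$ equal blocks. Take $k+1$ components with $m_h=0$, where $\Sigma_h$ is diagonal and equals $(k+1)W_{hl}$ on block $l$. Then $E\Sigma_h=I$, $\operatorname{tr}\Sigma_h=p$, and

$$(k+1)^{-1}\operatorname{tr}(\Sigma_h-I)(\Sigma_{h'}-I)=p(W^2-\Pi_0)_{hh'} .$$

Hence $\kappa_j\to a_j^2$ for $j\le k$, and $\kappa_{k+1}\to0$. If $a_1<1$, then $\Sigma_h\succeq(1-a_1)I$, so (C3) and (C4) hold.

For $k=1$ the covariances are $I\pm a_1D$, with $D=\operatorname{diag}(I,-I)$. By (6.1) we may take $c=2(1-a_1^2)$ in Lemma 2.1(a), so that bound is attained. At $a_1=1$ the models $y=(\beta'x)^2$ and $y=(\beta'Dx)^2$ coincide, although $\beta$ and $D\beta$ are asymptotically orthogonal. No method can distinguish these two directions.

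*Example 6.3.* Let $p$ be odd, let $D=\operatorname{diag}(0,I,-I)$ with blocks of equal size, and let $e_1$ be the first coordinate vector. For $a,\gamma\in(0,1)$ and $h=\pm1$, take

$$m_h=h\gamma e_1,\qquad \Sigma_h=I+haD-\gamma^2e_1e_1'.$$

This design is standardized and satisfies (C1)–(C4). Since $E(xx'\mid h)=I+haD$, we have $\kappa_1\to a^2$ and $\kappa_2\to0$. Appendix A.4 shows that

$$\|\Gamma(b,H)\|\to\|N_{a^2}(\gamma b,H)\|\quad\text{in probability}.\tag{6.2}$$

For instance, take $f(u)=u+u^2/4$, $a=.6$, and $\gamma=.8$. The true direction has limiting eigenvalue $.5$. The residual-based ghost has eigenvalue $.18$, but the leading response-based ghost has eigenvalue about $.58$. The first residual-based pHd is asymptotically correct, while the first response-based pHd is asymptotically orthogonal to the truth.

## 7. CONCLUSIONS

The three pHd matrices agree under normality but have different ranges of validity for random index spaces. Under (C1) and (C2), with $H$ nonsingular, the residual-based method tolerates ghosts up to the ratio of the weakest curvature to the strongest. The response-based method can be misled sooner when there is a linear trend. A well-conditioned quadratic fit is not misled by either. Approximate linearity of conditional means cannot separate these cases, since it holds in examples on both sides of the thresholds.

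Our statements concern population matrices, so the failures described here are not removed by more data. We have not studied convergence rates, sample size requirements, or the equality cases of Theorem 4.1.

## APPENDIX A: PRELIMINARY BOUNDS AND SHORTER PROOFS

### A.1 Preliminary Bounds

We may take $s\le5$. Let $\mu\ge1$ bound $E(v'x)^4$ for all $p$ and all unit $v$. Jensen's inequality gives $ER^s\le L$ and $ER^4\le\mu$. Thus $R^4$ is uniformly integrable and $\operatorname{var}R^2\to0$. Conditioning on $\tilde x$ gives

$$E|x'\tilde x|^q\le Cp^{q/2}\quad(0\le q\le s),\qquad E(x'\tilde x)^4\le\mu^2p^2.\tag{A.1}$$

For any square integrable $\zeta$, the Cauchy–Schwarz inequality gives

$$|E\zeta x|^2\le E\zeta^2,\qquad \|E\zeta xx'\|^2\le\mu E\zeta^2.\tag{A.2}$$

Taking $\zeta=\sum_{j\ge1}c_j\xi_j$, we obtain

$$\|(t_1,t_2,\dots)\|\le1,\qquad \Big\|\sum_{j\ge1}c_jD_j\Big\|^2\le\mu\sum_{j\ge1}c_j^2.\tag{A.3}$$

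In particular, $\|D_j\|^2\le\mu$ for all $j\ge0$.

Let $M_{abcd}=Ex_ax_bx_cx_d$. By (2.1),

$$M_{abcd}=\sum_{j\ge0}(D_j)_{ab}(D_j)_{cd}.$$

As a matrix with rows $(a,b)$ and columns $(c,d)$, each summand is positive semidefinite. Also $\|M\|_F^2=E(x'\tilde x)^4$. Every partial sum therefore has Frobenius norm at most $\mu p$. The sum over $j\ge1$ has eigenvalues $p\kappa_j$, so

$$\sum_{j\ge1}\kappa_j^2\le\mu^2,\qquad \kappa_{J+1}\le\mu J^{-1/2}\to0.\tag{A.4}$$

**Lemma A.1.** Let $U=(D_0B,\dots,D_JB)$ and $V=(t_1,\dots,t_J)$. Then

$$U'U=\operatorname{diag}(\kappa_0,\dots,\kappa_J)\otimes I_K+o_P(1),\qquad U'V=o_P(1).$$

*Proof.* Each entry $\beta_l'D_jD_k\beta_m$ or $\beta_l'D_jt_k$ has variance at most $2\mu^2/p$. There are $O(J^2)=o(p)$ entries, so the fluctuations vanish in Frobenius norm.

The entries of $U'V$ have mean 0. Those of $U'U$ have mean $\delta_{lm}\operatorname{tr}(D_jD_k)/p$. This is the claimed value unless exactly one of $j,k$ is 0. The exceptional means are $\operatorname{tr}D_k/p=E\xi_kR^2$. By Bessel's inequality, their squares sum over $k$ to at most $\operatorname{var}R^2\to0$. ∎

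**Lemma A.2.** Let $\kappa>0$ satisfy $\kappa\ge\limsup\kappa_1$. Uniformly over bounded sets of $(b,H)$, we have $\Gamma(b,H)B=o_P(1)$ and

$$\kappa_1\|H\|-o_P(1)\le\|\Gamma(b,H)\|\le\|N_\kappa(b,H)\|+o_P(1).$$

*Proof.* Let $G$ have the column blocks $(D_jB/\sqrt\kappa,\ t_j)$, $1\le j\le J$. Then $\Gamma=G(I_J\otimes N_\kappa)G'$. Lemma A.1 and (A.3) give $\|G\|\le1+o_P(1)$ and $G'B=o_P(1)$. This proves the first claim and the upper bound.

For the lower bound, choose a unit vector $v$ with $|v'Hv|=\|H\|$, and put $w=D_1Bv$. Lemma A.1 gives $|w|^2=\kappa_1+o_P(1)$ and $|w'\Gamma w|=\kappa_1^2\|H\|+o_P(1)$. Hence $\kappa_1\|\Gamma\|\ge\kappa_1^2\|H\|-\delta$, with $0\le\delta=o_P(1)$. It follows that

$$\kappa_1\|H\|-\|\Gamma\|\le\min(\delta/\kappa_1,\ \kappa_1\|H\|)\le(\delta\|H\|)^{1/2}.\qquad∎$$

### A.2 Proof of Lemma 2.1

(a) Let $A=D_1/\|D_1\|_F$ have eigenvalues $\alpha_i$, and let $w_i$ be the coordinates of $x$ in its eigenbasis. Lagrange's identity reads

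$$|x|^2|Ax|^2=(x'Ax)^2+\sum_{i<k}(\alpha_i-\alpha_k)^2w_i^2w_k^2.$$

The hypothesis gives $Ew_i^2w_k^2\ge c/2$. With $\tau=(\operatorname{tr}A)^2/p$, we have $\sum_{i<k}(\alpha_i-\alpha_k)^2=p(1-\tau)$. Take expectations, divide by $p$, and apply (A.2) to $\zeta=R^2-1$:

$$\kappa_1+\tau+\tfrac c2(1-\tau)\le ER^2|Ax|^2\le1+(\mu\operatorname{var}R^2)^{1/2}.$$

Since $c\le2$, the left side is at least $\kappa_1+c/2$.

(b) The variable in (2.2) has variance at most $\kappa_1\|A\|^2$, which proves one direction. Conversely, take $A=D_1$. The variable then equals $\kappa_1\xi_1$ and is bounded in absolute value by $\sqrt\mu(R^2+1)$. Its square is uniformly integrable, so (2.2) implies $\kappa_1^2\to0$. ∎

### A.3 Proof of Corollary 3.1

The equality follows from (3.2). The inequality follows from Theorem 3.1 and Lemma A.2. If $\kappa_1\to0$, let $\kappa\downarrow0$ in the upper bound of Lemma A.2 to get $\Gamma(b,H)=o_P(1)$. Lemma 2.1(b) completes the proof. ∎

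### A.4 Proof of (6.2)

Put $\zeta=x'Dx/(ap)$. Its conditional mean is $h(p-1)/p$, and (6.1) gives $E(\zeta-h)^2=O(1/p)$. By (2.1),

$$\zeta=(ap)^{-1}\sum_{j\ge1}\xi_j\operatorname{tr}(D_jD).$$

The terms with $j\ge2$ have total variance at most $\kappa_2/a^2\to0$. Thus $\xi_1=\pm h+o(1)$ in mean square, and (A.2) gives $|t_1|\to\gamma$.

By Lemma A.1, $(D_2B,\dots,D_JB)=o_P(1)$, so only the first term of (3.1) matters. The columns of $G_1=(D_1B/a,\ t_1/\gamma)$ are asymptotically orthonormal, and that term equals $G_1N_{a^2}(\gamma b,H)G_1'$. ∎

### A.5 Proof of Theorem 4.1

Each of the three matrices has the form $S=BHB'+\Gamma+o_P(1)$, with $\Gamma B=o_P(1)$ and $\|\Gamma\|=O_P(1)$. Replace $B$ by $B(B'B)^{-1/2}$ and $\Gamma$ by its compression to $\mathcal B^\perp$. This changes the expression by $o_P(1)$ and makes its main part block diagonal. Fix $\eta>0$.

If $\|\Gamma\|\le|\lambda_K|-\eta+o_P(1)$, the spectra of the two blocks are separated in absolute value. The $\sin\theta$ theorem of Davis and Kahan (1970) bounds the sine of the angle by the norm of the perturbation divided by the gap. The angle therefore tends to 0.

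Suppose instead that $\|\Gamma\|\ge|\lambda_K|+\eta-o_P(1)$. There are unit vectors $v\in\mathcal B$ and $w\perp\mathcal B$ with

$$Sv=\lambda_Kv+o_P(1),\qquad Sw=\nu w+o_P(1),\qquad |\nu|\ge|\lambda_K|+\eta-o_P(1).$$

Let $\mathcal E$ be spanned by the eigenvectors of $S$ whose eigenvalues exceed $|\lambda_K|+\eta/2$ in absolute value. Then $v$ is asymptotically orthogonal to $\mathcal E$, and $w$ is asymptotically contained in it.

The span of the first $K$ eigenvectors either lies in $\mathcal E$ or contains $\mathcal E$. In the first case it is nearly orthogonal to $v$. In the second it nearly contains $w$. As this span and $\mathcal B$ have equal dimension, their largest principal angle tends to $\pi/2$.

Part (a) now follows from Corollary 3.1, and part (c) from Theorem 3.2 with $\Gamma=0$. The first half of (b) follows from Lemma A.2. For the second half, use (6.2) with $a^2=\kappa$ and $\gamma$ close enough to 1. ∎

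## APPENDIX B: PROOFS OF THEOREMS 3.1, 3.2, AND 5.1

Let the $g_i$ be independent standard normal variables. We use the noncommutative Khintchine inequality (Lust-Piquard 1986; Pisier 2003, sec. 9.8). For symmetric matrices $A_i$ and each integer $k\ge1$,

$$E\operatorname{tr}\Big(\sum g_iA_i\Big)^{2k}\le C_k\operatorname{tr}\Big(\sum A_i^2\Big)^k,\tag{B.1}$$

where $C_k$ depends only on $k$. For rectangular matrices $F_i$ and $Y=\sum g_iF_i$, we also have

$$E\operatorname{tr}(YY')^2\le\operatorname{tr}\Big(\sum F_iF_i'\Big)^2+2\operatorname{tr}\Big(\sum F_i'F_i\Big)^2.\tag{B.2}$$

Indeed, two of the three Gaussian pairings give the two traces on the right. The third gives $\sum_{i,j}\operatorname{tr}(F_iF_j')^2$, which is at most $\sum_{i,j}\|F_iF_j'\|_F^2=\operatorname{tr}(\sum F_i'F_i)^2$.

### B.1 Reduction to a Quadratic Link

Let $Q(u)=Ef(Z)+b'u+\frac12(u'Hu-\operatorname{tr}H)$.

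**Lemma B.1.** We can write $f(B'x)=Q(B'x)+\eta_1+\eta_2$, where each of

$$E\eta_1^2,\qquad |E\eta_2|,\qquad |\operatorname{cov}(\eta_2,x)|,\qquad \|\operatorname{cov}(\eta_2,xx')\|_F$$

is $o_P(1)$.

*Proof.* The function $F=f-Q$ has at most quadratic growth, and its Hermite expansion contains only degrees 3 and higher. Let $S$ be the event $\{1/2\le R\le2\}$, and put $z=B'x/R$ on $S$. Given $x$, the vector $z$ is standard normal. Define

$$\eta_2=1_SF(z),\qquad \eta_1=F(B'x)-\eta_2.$$

We have $E_BE\eta_1^2=E\{F(RZ)-1_SF(Z)\}^2$, with $Z$ independent of $R$. Now $E\{F(cZ)-F(Z)\}^2\to0$ as $c\to1$. To see this, approximate $F$ in $L^2(N(0,4I))$ by a continuous function of compact support. A fixed multiple of the $N(0,4I)$ density dominates the $N(0,c^2I)$ densities for $1/2\le c\le2$. Finally, the conditional second moment given $R$ is at most $C(1+R^4)$. Uniform integrability gives $E_BE\eta_1^2\to0$.

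Given $x$ and $\tilde x$, the vectors $z$ and $\tilde z$ are jointly normal with cross-covariance $\rho I$. Orthogonality of Hermite polynomials gives $|E_BF(z)F(\tilde z)|\le C|\rho|^3$. Hence, for $m=0,1,2$,

$$E_B\|E\eta_2x^{\otimes m}\|_F^2\le C\,E\big[|x'\tilde x|^m|\rho|^31_S1_{\tilde S}\big].$$

On these events, $|\rho|\le\min(1,4|x'\tilde x|/p)$. By (A.1), the right side is $O(p^{-3/2})$ for $m=0$ and $O(p^{-1})$ for $m=1$. For $m=2$, use $|\rho|^3\le|\rho|^{s-2}$ to get $O(p^{2-s/2})$. Since $s>4$ and $\|I\|_F^2=p$, the remaining claims follow. ∎

### B.2 The Quadratic Term

For symmetric $A$, write $\mathcal C(A)=\operatorname{cov}(x'Ax,xx')$.

**Lemma B.2.** If $\beta\sim N(0,I/p)$, then

$$\mathcal C(\beta\beta')=2\sum_{j=0}^JD_j\beta\beta'D_j+o_P(1).$$

*Proof.* Put $P_{ab,cd}=\sum_{j=0}^J(D_j)_{ab}(D_j)_{cd}$, and define the fully symmetric array

$$\Delta_{abcd}=M_{abcd}-P_{ab,cd}-P_{ac,bd}-P_{ad,bc}.$$

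Let $\Delta^{(1)}$ and $\Delta^{(2)}$ be this array arranged as a $p\times p^3$ matrix and as a $p^2\times p^2$ matrix. We claim that

$$\|\Delta\|_F=O(p),\qquad \|\Delta^{(2)}\|=o(p),\qquad \|\Delta^{(1)}\|=o(p).\tag{B.3}$$

The first bound holds because $M$ and $P$ each have Frobenius norm at most $\mu p$.

For the second, the matrix with entries $M_{abcd}-P_{ab,cd}$ has norm $p\kappa_{J+1}=o(p)$. The other two terms equal $\sum_{j=0}^JD_j\otimes D_j$, up to a permutation of columns. Each has norm at most $(J+1)\mu$.

For the third, contract one index with a unit vector $v$. The contraction of $M$ has squared Frobenius norm

$$E(v'x)(v'\tilde x)(x'\tilde x)^3\le\mu^2p^{3/2},$$

by Hölder's inequality and (A.1). The contraction of each $P$ term has Frobenius norm at most

$$\sum_{j=0}^J|D_jv|\,\|D_j\|_F\le(J+1)\mu\sqrt p=o(p).$$

This proves (B.3).

Let $W=\beta\beta'-I/p$, and let $\Delta(W)$ have entries $\sum_{a,b}W_{ab}\Delta_{abcd}$. Contracting the definition of $\Delta$ with $W$ gives

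$$\mathcal C(W)=\sum_{j=1}^J\operatorname{tr}(D_jW)D_j+2\sum_{j=0}^JD_jWD_j+\Delta(W).\tag{B.4}$$

The first sum is $o_P(1)$ by (A.3), since

$$E_B\sum_{j=1}^J\{\operatorname{tr}(D_jW)\}^2=\frac2p\sum_{j=1}^J\kappa_j\to0.$$

Replacing $W$ by $\beta\beta'$ changes the second term by at most $2(J+1)\mu/p$ in norm. It changes the left side by $E(R^2-1)xx'$, which tends to 0 by (A.2). It remains to show that $\Delta(W)=o_P(1)$.

Let $g$ and $\tilde g$ be independent standard normal vectors. By Jensen's inequality, followed by the rotation to $(g\pm\tilde g)/\sqrt2$,

$$pE_B\|\Delta(W)\|\le E\|\Delta(gg'-\tilde g\tilde g')\|=2E\|\Delta(g\tilde g')\|.$$

Write $X=\Delta(g\tilde g')=\sum_ag_aY_a$, where $(Y_a)_{cd}=\sum_b\tilde g_b\Delta_{abcd}$. Put $Y=(Y_1,\dots,Y_p)$. Conditioning on $\tilde g$ and using (B.1), we get $E\operatorname{tr}X^4\le CE\operatorname{tr}(YY')^2$.

Next, $Y=\sum_b\tilde g_bF_b$ with $(F_b)_{c,(a,d)}=\Delta_{abcd}$. By symmetry of $\Delta$,

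$$\sum_bF_bF_b'=\Delta^{(1)}\Delta^{(1)\prime},\qquad \sum_bF_b'F_b=\Delta^{(2)}\Delta^{(2)\prime}.$$

Both matrices have trace $\|\Delta\|_F^2$. From (B.2) and (B.3),

$$E\operatorname{tr}X^4\le C\big(\|\Delta^{(1)}\|^2+\|\Delta^{(2)}\|^2\big)\|\Delta\|_F^2=o(p^4).$$

Thus $E\|X\|=o(p)$, as required. ∎

### B.3 The Linear Term

Write $T(v)=E(v'x)xx'$.

**Lemma B.3.** If $\beta\sim N(0,I/p)$, then

$$T(\beta)=\sum_{j=1}^J(D_j\beta t_j'+t_j\beta'D_j)+o_P(1).$$

*Proof.* By (2.1), $Ex_ax_bx_c=\sum_{j\ge1}(t_j)_a(D_j)_{bc}$. Let $P_{a,bc}$ be the sum of the first $J$ terms, and define the fully symmetric array

$$\Delta_{abc}=Ex_ax_bx_c-P_{a,bc}-P_{b,ac}-P_{c,ab}.$$

Arrange each array as a $p\times p^2$ matrix with row index $a$. Let $\|\cdot\|_6$ denote the $\ell^6$ norm of the singular values.

The matrix with entries $Ex_ax_bx_c-P_{a,bc}$ is a product of two factors. The first is $(t_{J+1},t_{J+2},\dots)$, of norm at most 1. The second has orthogonal rows of squared lengths $p\kappa_j$, $j>J$. By (A.4), the sixth power of its $\|\cdot\|_6$ norm is at most

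$$p^3\sum_{j>J}\kappa_j^3\le p^3\mu^2\kappa_{J+1}=o(p^3).$$

Contracting $P_{b,ac}$ with a unit vector $v$ in the index $a$ gives $\sum_{j\le J}t_j(D_jv)'$. By (A.3), its squared Frobenius norm is at most $J\mu$. This flattening has $p$ rows, so the sixth power of its $\|\cdot\|_6$ norm is at most $p(J\mu)^3=O(p^2)$. The same holds for $P_{c,ab}$. Therefore $\|\Delta\|_6^6=o(p^3)$.

Let $\Delta_a$ have entries $\Delta_{abc}$. By symmetry, $\operatorname{tr}(\sum_a\Delta_a^2)^3=\|\Delta\|_6^6$. Write $\beta=g/\sqrt p$. Then (B.1) with $k=3$ gives $p^{-1/2}\sum_ag_a\Delta_a=o_P(1)$.

Finally, contracting $P_{a,bc}$ with $\beta$ gives $\sum_{j\le J}(t_j'\beta)D_j$. This is $o_P(1)$ by (A.3), because $E_B\sum_{j\le J}(t_j'\beta)^2\le J/p$. The other two $P$ terms give the stated sum. ∎

### B.4 Proof of Theorem 3.1

Lemma B.1 and (A.2) give

$$\Sigma_{yxx}=T(Bb)+\tfrac12\mathcal C(BHB')+o_P(1).$$

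Write $H=\sum_l\lambda_lv_lv_l'$ with unit vectors $v_l$. Each $Bv_l$ is $N(0,I/p)$, and so is $Bb/|b|$ when $b\ne0$. Lemmas B.2 and B.3 now give the formula for $\Sigma_{yxx}$.

By Lemma B.1, the least squares slope is

$$b_{ls}=Bb+\tfrac12\sum_l\lambda_lE(v_l'B'x)^2x+o_P(1).$$

With $\beta$ and $W$ as in Lemma B.2, we have $E(\beta'x)^2x=E(R^2-1)x+E(x'Wx)x$. The first term tends to 0 by (A.2). The second has mean squared length $2p^{-2}E(x'\tilde x)^3=O(p^{-1/2})$. Thus $b_{ls}=Bb+o_P(1)$.

Since $\Sigma_{rxx}=\Sigma_{yxx}-T(b_{ls})$ and $\|T(v)\|\le\sqrt\mu|v|$, the formula for $\Sigma_{rxx}$ follows. It can be written as $U(I\otimes H)U'+o_P(1)$.

For $p\ge K(J+1)$, take a polar decomposition $U=O(U'U)^{1/2}$, where $O=(O_0,\dots,O_J)$ has orthonormal columns. Positive semidefinite matrices satisfy $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$. Lemma A.1 therefore gives

$$U=(\sqrt{\kappa_0}\,O_0,\dots,\sqrt{\kappa_J}\,O_J)+o_P(1).$$

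This proves (3.2) and $O_0=B+o_P(1)$. ∎

### B.5 Proof of Theorem 3.2

By (C3), the quadratic fit has unique coefficients. It reproduces $Q(B'x)$, whose Hessian is $BHB'$.

Let $v'x+x'Ax$ be the nonconstant part of the fit to $\eta_1$ or to $\eta_2$. Let $\sigma^2$ be its variance, and put $\ell^2=|v|^2+\|A\|_F^2$. Condition (C3) gives $c\ell^2\le\sigma^2$. For $\eta_1$, we have $\sigma^2\le E\eta_1^2=o_P(1)$. For $\eta_2$, Lemma B.1 gives

$$\sigma^2=\operatorname{cov}(\eta_2,\ v'x+x'Ax)\le\ell\cdot o_P(1).$$

In both cases $\ell=o_P(1)$. ∎

### B.6 Proof of Theorem 5.1

Let $\phi$ be the standard normal density on $R^K$, and let $h_\alpha$ be the orthonormal Hermite polynomials. Put $z=B'x/R$ and

$$\psi_{\alpha,R}(u)=R^{-K}h_\alpha(u/R)\phi(u/R).$$

Then $\int\psi_{\alpha,R}^2\,du\le R^{-K}$. For $m=0,1,2$, define

$$d_k^{(m)}(u)=E\Big[x^{\otimes m}\sum_{|\alpha|=k}h_\alpha(z)\psi_{\alpha,R}(u)\Big].$$

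We have $E_Bh_\alpha(z)h_{\alpha'}(\tilde z)=\delta_{\alpha\alpha'}\rho^{|\alpha|}$. Thus terms with different $k$ are orthogonal under $E_B\int du$. There are $\binom{k+K-1}{K-1}$ indices of degree $k$, so

$$\sum_{k\ge3}E_B\int\|d_k^{(m)}\|_F^2\,du\le C\,E\big[|x'\tilde x|^m|\rho|^3(R\tilde R)^{-K/2}(1-|\rho|)^{-K}\big].\tag{B.5}$$

Choose $s'\in(4,s)$, and use $|\rho|^3\le\{|x'\tilde x|/(pR\tilde R)\}^{s'-2}$. Hölder's inequality, (A.1), and (C4) show that the right side of (B.5) is $O(p^{2-s'/2})$, which tends to 0.

We next identify the sum $d^{(m)}=\sum_kd_k^{(m)}$. If $\chi$ is the indicator of a bounded box, its Hermite expansion gives

$$\chi(Rz)=\sum_\alpha h_\alpha(z)\int\chi\,\psi_{\alpha,R}\,du.$$

For each $x\ne0$, this converges in mean square over $B$, with partial sums of norm at most 1. Multiply by $x^{\otimes m}$ and apply dominated convergence to get $E\,x^{\otimes m}\chi(B'x)=\int\chi\,d^{(m)}du$. Boxes with rational corners suffice to determine a measure. Hence, for almost every $B$, $d^{(0)}$ is the density of $B'x$ and

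$$d^{(m)}(u)=d^{(0)}(u)\,E(x^{\otimes m}\mid B'x=u).$$

It remains to evaluate the terms with $k\le2$. Put

$$Q_u(z)=1+u'z+\tfrac12\operatorname{tr}\{(uu'-I)(zz'-I)\}.$$

Those terms sum to $E[x^{\otimes m}R^{-K}\phi(u/R)Q_{u/R}(z)]$. Fix a ball $\mathcal U\subset R^K$. The difference

$$R^{-K}\phi(u/R)Q_{u/R}(z)-\phi(u)Q_u(Rz)$$

is a quadratic polynomial in $z$. Uniformly on $\mathcal U$, its coefficients tend to 0 as $R\to1$ and are bounded by $C(R^2+R^{-K-2})$. It therefore tends to 0 in mean square over $(B,x)$, uniformly on $\mathcal U$. By (A.2), we may replace the terms with $k\le2$ by $\phi(u)E[x^{\otimes m}Q_u(B'x)]$, with an error whose norm has integral $o_P(1)$ over $\mathcal U$.

The link $Q_u$ has $b=u$ and $H=uu'-I$, and $EQ_u(B'x)=1+o_P(1)$. Apply Theorem 3.1 to it. The errors are uniform on $\mathcal U$, because they are linear in $(b,H)$. Together with (B.5), this gives

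$$\int_{\mathcal U}\|d^{(m)}-\phi\Lambda_m\|\,du=o_P(1),$$

where

$$\Lambda_0=1,\qquad \Lambda_1=Bu,\qquad \Lambda_2=I+B(uu'-I)B'+\Gamma(u,uu'-I).$$

The $\Lambda_m$ are $O_P(1)$ uniformly on $\mathcal U$. Hence

$$E\big[\|E(x^{\otimes m}\mid u)-\Lambda_m(u)\|\,1\{u\in\mathcal U\}\big]=\int_{\mathcal U}\|d^{(m)}-d^{(0)}\Lambda_m\|\,du=o_P(1).$$

Jointly over $(B,x)$, the vector $u$ converges in law to $N(0,I_K)$. Enlarging $\mathcal U$ proves both expansions.

Finally, the limit law of $\|uu'-I\|$ has no mass at 0. Lemma A.2 then shows that $\Gamma(u,uu'-I)=o_P(1)$ if and only if $\kappa_1\to0$. By Lemma 2.1(b), this is (2.2). ∎
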